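\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{SGD Follows One Explicit Path in Overparameterized ReLU Networks:\\
A Short Proof of Alignment and Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide two-layer ReLU network can represent a linear function in infinitely many ways. Tsikouras, Pantis, Inane, Hamidi and Mitliagkas recently proved that single-example stochastic gradient descent (SGD) from small initialization makes a definite choice: it turns every neuron toward one of the two teacher directions and then fits the teacher. Their proof analyzes alignment and growth separately and reaches SGD through blocks of updates. We give a short proof of the full theorem with neither phases nor blocks. Once each neuron is divided by an explicit logistic amplitude, its deviation from an explicit path obeys a perturbed linear recursion. This recursion splits into two non-expansive ones, so the perturbations only add up. The outside tools are textbook inequalities. At accuracy $\eps$, the proof also removes a factor $\log(1/\eps)$ from both the alignment bound and the sample size, and it allows a learning rate that is larger by a factor $1/\eps$.
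\end{abstract}

\section{Introduction}

When a ReLU network is trained from small initialization, its neurons tend to gather around a few directions before the output becomes appreciable \citep{maennel2018,lyu2021,boursier2025}. It is harder to show that they stay there while the network grows and fits the data. A basic test case is a linear teacher $y(x)=\beta\theta_\star^\top x$ with Gaussian inputs, learned by the student
\begin{equation}\label{eq:model}
f_\Psi(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad \sigma(t)=\max\{t,0\},
\end{equation}
with both layers trained. \citet{tinaz2026} analyzed gradient descent for $m=2$. \citet{tsikouras2026} treated every width, for SGD on one reused dataset. They proved that each $w_j$ approaches the pole $\pm\theta_\star$ given by the sign of $a_j$ and that the population error becomes small, although for $m\ge4$ many exact fits are not aligned.

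Theirs is the only proof of this theorem that we know, and it takes about thirty lemmas and propositions. It uses Cartesian coordinates for an alignment phase and polar coordinates for a growth phase. It tracks layer balance, class masses, a mean angle and a worst angle. It then extends the analysis to unbalanced initializations and transfers it to blocks of SGD steps, using a concentration lemma of \citet{tinaz2026}. We ask:
\begin{center}
\emph{Can one estimate control every neuron from initialization to fitting?}
\end{center}

\noindent\textbf{Informal version of Theorem~\ref{thm:main} and Proposition~\ref{prop:track}.}
At every iteration, every neuron is within relative distance $O(\eps)$ of a path that can be written down before training. Sign stability, alignment and fitting can all be read from that path.

\paragraph{Why are phases unnecessary?}
Neurons with the same output sign feel almost the same force as the units of a two-layer \emph{linear} network. The discrepancy is at most of order $(\text{mass})\times(\text{angle})^{3/2}$. Early in training the mass is tiny, and later the angles are. The product is small throughout, so one approximation serves for the whole run.

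\paragraph{Why do errors not grow?}
Training lasts for a normalized time of order $\log(1/\eps)$, so a plain Gr\"onwall estimate would multiply errors by a power of $1/\eps$. Two facts prevent this. First, the force along the teacher stretches no direction faster than it stretches an aligned neuron, so it cannot increase a \emph{relative} error. Second, to first order the neurons of a class interact only through their mean error, and this interaction is dissipative.

\paragraph{Summary of our contributions.}
\begin{itemize}
\item \emph{A short proof of the full theorem.} Four lemmas and one proposition replace the analysis described above. We need no balance estimate, angular recursion or closed-form ReLU kernel, and we prove the uniform concentration bound that we use.
\item \emph{Sharper bounds.} The worst angle is $O(\eps)$ instead of $O(\eps\log(1/\eps))$. The required sample size drops by a factor $\log(1/\eps)$, and the required number of iterations by a factor $1/\eps$.
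\item \emph{Mass selection as a by-product.} The second theorem of \citet{tsikouras2026}, on how neurons share the fitted function, follows from the same estimate.
\end{itemize}
Appendix~\ref{app:related} identifies the ingredients that come from earlier work.

\section{Setup}

We keep the setting of \citet{tsikouras2026}.

\paragraph{Teacher, model, and data.}
Let $d,m\ge2$, $\beta>0$, $\|\theta_\star\|=1$ and $\gamma_d=N(0,I_d)$. The network \eqref{eq:model} has parameters $\Psi=((a_j,w_j))_{j\le m}$. The training inputs $X_1,\dots,X_M$ are drawn once, independently from $\gamma_d$, and are labeled by $y(x)=\beta\theta_\star^\top x$.

\paragraph{The algorithm.}
Step $n$ picks an independent uniform index $I_n\in\{1,\dots,M\}$ and, with the convention $\sigma'(0)=0$, sets
\begin{equation}\label{eq:sgd}
\Psi_{n+1}=\Psi_n-\eta\,\nabla_\Psi\tfrac12\bigl(f_\Psi(X_{I_n})-y(X_{I_n})\bigr)^2\Big|_{\Psi=\Psi_n}.
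\end{equation}

\paragraph{Scales and initialization.}
For an accuracy $\eps$, a failure probability $\delta$ and a constant $c_0>0$, put
\[
L=\log\frac1\eps,\qquad \tau=\frac{\eta\beta}{\sqrt m},\qquad D=d+\log\frac{16m}{\delta\eps},\qquad p_0=\frac{c_0\beta\eps^4}{\sqrt m}.
\]
Write $s_j=\operatorname{sign}(a_{j,0})$, and let $S_s=\{j:s_j=s\}$ for $s=\pm1$ be the two sign classes.

\begin{assumption}[Initialization]\label{ass:init}
The initialization is independent of the data and the indices. Both classes satisfy $m/4\le|S_s|\le3m/4$, and for every $j$,
\[
|a_{j,0}|,\ \|w_{j,0}\|\in\bigl[\sqrt{p_0},\tfrac54\sqrt{p_0}\bigr],\qquad s_j\theta_\star^\top w_{j,0}\ge-\tfrac12\|w_{j,0}\|.
\]
\end{assumption}

\section{One Estimate Gives Alignment and Fitting}

\begin{theorem}[Alignment and fitting]\label{thm:main}
For every $c_0>0$ there are $C_M,\eps_0,C>0$, depending on nothing else, with the following property. Suppose that $0<\eps\le\eps_0$, $0<\delta<1/2$, Assumption~\ref{ass:init} holds, and
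\begin{equation}\label{eq:regime}
C_M\Bigl(d+\log\frac{16}\delta\Bigr)\frac{L^3}{\eps^2}\le M\le e^{4D},\qquad 0<\tau\le\frac{\eps^2}{D^2L^3}.
\end{equation}
Then with probability at least $1-\delta$, simultaneously for all $j$ and $n$,
\begin{enumerate}
\item[(a)] $s_ja_{j,n}>0$ and $w_{j,n}\ne0$ if $n\tau\le30L$;
\item[(b)] $\angle(w_{j,n},s_j\theta_\star)\le C\eps$ if $2L\le n\tau\le30L$;
\item[(c)] $\|f_{\Psi_n}-y\|_{L^2(\gamma_d)}\le C\beta\eps$ if $5L\le n\tau\le30L$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendices~\ref{app:path}--\ref{app:track}. Any larger constant can replace $30$, at the cost of changing $C$ and $\eps_0$. For fixed constants $c_\omega,C_K>0$, \citet[Theorem~1 and Appendix~F]{tsikouras2026} use the parameters
\begin{equation}\label{eq:their}
\begin{gathered}
M=\Bigl\lceil C_M\Bigl(d+\log\frac{16}\delta\Bigr)\frac{L^2}{\eps^2}\log^2\frac{eL}\eps\Bigr\rceil,\qquad
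\omega=\frac{c_\omega\eps}L,\qquad K=\Bigl\lceil\frac{C_KD^2L^2}{\eps^2}\Bigr\rceil,\\
\tau=\frac\omega K\asymp\frac{\eps^3}{D^2L^3},\qquad
T_1=K\Bigl\lceil\frac L{\log(1+\omega/2)}\Bigr\rceil,\qquad T_\star=T_1+K\Bigl\lceil\frac{27L}\omega\Bigr\rceil.
\end{gathered}
\end{equation}
Their main theorem is the next statement with the weaker angle bound $C\eps L$.

\begin{corollary}[The theorem of Tsikouras et al.]\label{cor:their}
Let Assumption~\ref{ass:init} and \eqref{eq:their} hold, with $0<\delta<1/2$ and $\eps$ below a constant. Then $T_\star=O(D^2L^4/\eps^3)$. With probability at least $1-\delta$, no output weight changes sign and no neuron vanishes up to time $T_\star$, and
\[
\max_{T_1\le n\le T_\star}\max_j\angle(w_{j,n},s_j\theta_\star)\le C\eps,\qquad \|f_{\Psi_{T_\star}}-y\|_{L^2(\gamma_d)}\le C\beta\eps.
\]
\end{corollary}
\begin{proof}
For small $\eps$ we have $\log^2(eL/\eps)\ge L$, $M\le D\eps^{-3}\le e^{4D}$ and $\tau\le\eps^2/(D^2L^3)$, so \eqref{eq:regime} holds. The bounds $t/(1+t)\le\log(1+t)\le t$ give $\tau T_1\ge2L$ and $29L\le\tau T_\star\le29L+\omega(L+2)\le30L$. Apply Theorem~\ref{thm:main}.
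\end{proof}

\subsection{Proof sketch}

\paragraph{A frame in which the neurons do not grow.}
Following \citet{tsikouras2026}, define the initial growing modes and their shares by
\begin{equation}\label{eq:shares}
G_j=\tfrac12\bigl(|a_{j,0}|+s_j\theta_\star^\top w_{j,0}\bigr),\qquad \lambda_j=\frac{G_j^2}{\sum_{i\in S_{s_j}}G_i^2}.
\end{equation}
We divide $s_j(a_j,w_j)$ by $g\,(\beta\sqrt m\,\lambda_j)^{1/2}$, where $g^2$ is a logistic curve rising from order $\eps^4$ to $1$. In this frame every neuron heads for the same point $(1,\theta_\star)$. The reference path gets there by applying explicit symmetric matrices $U_n$, which fix $(1,\theta_\star)$ and satisfy $0\preceq U_n\preceq I$.

\paragraph{Two non-expansive recursions.}
Let $\Delta_j$ be the deviation of neuron $j$ from its reference path, and let $\bar\Delta=\sum_i\lambda_i\Delta_i$ be the mean over its class. We show that
\[
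\Delta_{j,n+1}=U_n\Delta_{j,n}-V_n\bar\Delta_n+\text{noise}+O(\tau\eps/L),\qquad 0\preceq V_n\preceq\tau I.
\]
The mean is therefore propagated by $U_n-V_n$, and each $\Delta_j-\bar\Delta$ by $U_n$. Both matrices have norm at most one. The noise has small partial sums, and the other errors add up to $O(\eps)$ over $30L/\tau$ steps.

\section{The same estimate gives the neuronwise masses}

The next statement recovers Theorem~2 of \citet{tsikouras2026}. Write $p_{j,n}=|a_{j,n}|\,\|w_{j,n}\|$.

\begin{corollary}[Mass selection]\label{cor:mass}
On the event of Theorem~\ref{thm:main}, for every $j$,
\begin{align*}
\frac{p_{j,n}}{\sum_{i\in S_{s_j}}p_{i,n}}&=\lambda_j\bigl(1+O(\eps)\bigr)&&(2L\le n\tau\le30L),\\
(a_{j,n},w_{j,n})&=s_j(\beta\sqrt m\,\lambda_j)^{1/2}\bigl((1,\theta_\star)+O(\eps)\bigr)&&(5L\le n\tau\le30L).
\end{align*}
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:finish}.

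\section{Conclusion and limitations}

Alignment, fitting and mass selection all follow from the stability of one explicit path, measured relative to the size of each neuron. Like the original theorem, our result covers a finite horizon and a small initialization with comparable layer magnitudes. It does not address the limit $n\to\infty$, and we do not claim that \eqref{eq:regime} is optimal. The condition $M\le e^{4D}$ is used only to bound the largest training input.

\appendix

\section{Related work}\label{app:related}

\paragraph{The original proof.}
The theorem is due to \citet{tsikouras2026}. From their analysis we take the shares \eqref{eq:shares}, the logistic law for the class masses, and the treatment of data reuse by gated covariances together with a martingale bound. They also use the favorable sign of the same-class interaction, to control a mass-weighted angle during growth. What we add is a single rescaled frame for the whole run, in which the errors of both layers satisfy one recursion that separates into a class mean and deviations from it.

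\paragraph{ReLU networks as linear networks.}
Logistic trajectories of linear networks appear in \citet{saxe2014}. Reductions of ReLU dynamics to linear ones under symmetry were given by \citet{hajjar2022} at infinite width and by \citet{zhang2025} from aligned weights. For symmetric classification data, \citet{lyu2021} view early training as power iteration with a matrix of the form $B(\theta_\star)$ below, and they compare a wide network with a two-neuron one. Our rescaling is in that spirit. \citet{boursier2025} decouple the two sign classes for a linear teacher, under a margin condition that Gaussian inputs do not satisfy.

\paragraph{Stability and concentration.}
Splitting a linearized error into a local term and a positive semidefinite interaction is familiar from mean-field theory; see \citet{glasgow2025}. Subtracting the accumulated noise from the iterates is a standard device of stochastic approximation \citep{kushner1978}. Lemma~\ref{lem:data} is a version of Lemma~10 of \citet{tinaz2026}, which the original proof quotes. We derive it by symmetrization and by counting activation patterns, as \citet{boursier2025} do for a related quantity.

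\section{The reference path}\label{app:path}

Throughout the proof we condition on the initialization and take $\eps$ small. The constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $c_0$. Norms are Euclidean for vectors and operator norms for matrices. Put
\[
\rho=\eps/L,\qquad r=\eps^{3/4},\qquad T=\lfloor30L/\tau\rfloor .
\]
Each of $\tau$, $\eps^2$, $r^2$ and $r^{3/2}=\eps^{9/8}$ is $O(\rho)$.

\paragraph{The amplitudes.}
Assumption~\ref{ass:init} gives $\frac3{16}\sqrt{p_0}\le G_j\le\frac54\sqrt{p_0}$. Hence $\mu_s:=(\beta\sqrt m)^{-1}\sum_{j\in S_s}G_j^2\asymp\eps^4$ for both signs. Define
\[
g_s(t)=\bigl(1+(\mu_s^{-1}-1)e^{-t}\bigr)^{-1/2},\qquad g_{s,n}=g_s(n\tau),\qquad 1+\tau\kappa_{s,n}=\frac{g_{s,n+1}}{g_{s,n}}.
\]
Directly from the formula,
\begin{equation}\label{eq:g}
g_{s,n}\asymp\min\{1,\eps^2e^{n\tau/2}\},\qquad 0\le1-g_{s,n}^2\le C\eps^{-4}e^{-n\tau}.
\end{equation}
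In particular $g_{+,n}\asymp g_{-,n}$. The derivative $(\log g_s)'=\frac12(1-g_s^2)$ lies in $[0,\frac12]$ and is $1$-Lipschitz, so
\begin{equation}\label{eq:kappa}
0\le\kappa_{s,n}\le1,\qquad \kappa_{s,n}=\tfrac12(1-g_{s,n}^2)+O(\tau).
\end{equation}

\paragraph{The rescaled neurons.}
Define the column vectors in $\R^{1+d}$
\begin{equation}\label{eq:z}
z_{j,n}=(A_{j,n},W_{j,n})=\frac{s_j\,(a_{j,n},w_{j,n})}{g_{s_j,n}\,(\beta\sqrt m\,\lambda_j)^{1/2}},\qquad z_\star=(1,\theta_\star).
\end{equation}
With the gates $\chi_{j,n}(x)=\1\{s_jW_{j,n}^\top x>0\}$, the normalized residual $R_n=(y-f_{\Psi_n})/\beta$ is
\begin{equation}\label{eq:R}
R_n(x)=\theta_\star^\top x-\sum_{i=1}^m\lambda_i\,g_{s_i,n}^2A_{i,n}\,\chi_{i,n}(x)\,W_{i,n}^\top x.
\end{equation}
The weights $\lambda_i$ sum to one in each class. Define the force on neuron $j$, and a symmetric matrix of norm $\|v\|$, by
\[
v_{j,n}=R_n(X_{I_n})\,\chi_{j,n}(X_{I_n})\,X_{I_n},\qquad B(v)=\begin{pmatrix}0&v^\top\\ v&0\end{pmatrix}.
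\]
The update \eqref{eq:sgd} multiplies $(a_{j,n},w_{j,n})$ by $I+\tau B(v_{j,n})$. Thus, for $j\in S_s$, we have the exact recursion
\begin{equation}\label{eq:step}
z_{j,n+1}=U_{s,n}z_{j,n}+\tau_{s,n}B(v_{j,n}-\kappa_{s,n}\theta_\star)\,z_{j,n},
\end{equation}
where
\[
U_{s,n}=\frac{I+\tau\kappa_{s,n}B(\theta_\star)}{1+\tau\kappa_{s,n}},\qquad \tau_{s,n}=\frac\tau{1+\tau\kappa_{s,n}}\le\tau.
\]
The matrix $B(\theta_\star)$ has eigenvalue $1$ on $z_\star$, eigenvalue $-1$ on $(1,-\theta_\star)$, and eigenvalue $0$ on the vectors $(0,q)$ with $q\perp\theta_\star$. Therefore $U_{s,n}z_\star=z_\star$ and
\begin{equation}\label{eq:U}
0\preceq(1-2\tau)I\preceq U_{s,n}\preceq I.
\end{equation}
The \emph{reference path} is obtained by dropping the last term of \eqref{eq:step}:
\[
z^\circ_{j,n}=(A^\circ_{j,n},W^\circ_{j,n})=U_{s,n-1}\cdots U_{s,0}\,z_{j,0}.
\]

\begin{lemma}[Reference path]\label{lem:path}
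For all $j\in S_s$ and $n\ge0$,
\[
A^\circ_{j,n}\ge\tfrac45,\qquad\|W^\circ_{j,n}\|\ge\tfrac25,\qquad\|z^\circ_{j,n}-z_\star\|\le C\min\{1,\eps^2/g_{s,n}\}.
\]
\end{lemma}
\begin{proof}
Since $g_{s,0}^2=\mu_s$, we have $z_{j,0}=s_j(a_{j,0},w_{j,0})/G_j$. Hence $A_{j,0},\|W_{j,0}\|\in[\frac45,\frac{20}3]$ and $A_{j,0}+\theta_\star^\top W_{j,0}=2$. We can thus write $z_{j,0}=z_\star+h(1,-\theta_\star)+(0,q)$ with $q\perp\theta_\star$ and $|h|+\|q\|\le C$. The three terms are eigenvectors of every $U_{s,k}$, so
\[
z^\circ_{j,n}=z_\star+\psi_nh\,(1,-\theta_\star)+\phi_n(0,q),\qquad
0\le\psi_n:=\prod_{k<n}\frac{1-\tau\kappa_{s,k}}{1+\tau\kappa_{s,k}}\le\phi_n:=\frac{g_{s,0}}{g_{s,n}}\le1.
\]
This gives the third bound, and also $A^\circ_{j,n}=1-\psi_n+\psi_nA_{j,0}\ge\frac45$. Replacing $\phi_n$ by $\psi_n$ can only shorten $W^\circ_{j,n}$, and turns it into $(1-\psi_n)\theta_\star+\psi_nW_{j,0}$. The vectors $\theta_\star$ and $W_{j,0}$ have length at least $\frac45$ and make an angle of at most $2\pi/3$. Each of them, and hence each convex combination, has component at least $\frac45\cos\frac\pi3=\frac25$ along their bisector.
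\end{proof}

\section{The fixed dataset}\label{app:data}

\paragraph{Standard facts.}
We use four results without proof.
\begin{itemize}
\item[(F1)] \emph{Symmetrization} \citep[Lemma~2.3.1]{vdv1996}. For i.i.d.\ $X_i$, independent uniform signs $\zeta_i$, a class of integrable functions $h$, and $t>0$,
\[
\E\exp\Bigl(t\sup_h\Bigl|\sum_i\bigl(h(X_i)-\E h(X_i)\bigr)\Bigr|\Bigr)\le\E\exp\Bigl(2t\sup_h\Bigl|\sum_i\zeta_ih(X_i)\Bigr|\Bigr).
\]
\item[(F2)] \emph{Sauer's lemma} \citep{sauer1972}. The gates $\1\{w^\top x>0\}$, $w\in\R^d$, have VC dimension $d$ and so produce at most $(eM/d)^d$ patterns on any $M\ge d$ points.
\item[(F3)] \emph{Nets} \citep[Sections~4.2 and~4.4]{vershynin2018}. In $\R^k$ there is a set of at most $5^k$ unit vectors $u$ with $\|x\|\le2\max_uu^\top x$ for all $x$. There is also a set of at most $9^k$ unit vectors with $\|H\|\le2\max_u|u^\top Hu|$ for all symmetric $H$.
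\item[(F4)] \emph{Freedman's inequality} \citep{freedman1975}. Suppose that a real martingale $(N_n)_{n\le T}$ starts at $0$, has increments bounded in absolute value by $b$, and has conditional variances summing to at most $V$. Then $\PP(\max_nN_n\ge t)\le\exp(-t^2/(2V+2bt))$ for $t>0$.
\end{itemize}

For a function of $X$, let $\Eh$ denote its average over $X_1,\dots,X_M$, and $\E$ its integral against $\gamma_d$.

\begin{lemma}[Gated covariances]\label{lem:data}
If $C_M$ is large enough, then with probability at least $1-\delta/4$ we have $\max_i\|X_i\|^2\le24D$ and
\begin{equation}\label{eq:cov}
\bigl\|\Eh[\chi(X)XX^\top]-\E[\chi(X)XX^\top]\bigr\|\le\rho
\end{equation}
for every function $\chi(x)=\1\{w^\top x>0\}\1\{\tilde w^\top x>0\}$ with $w,\tilde w\in\R^d$.
\end{lemma}
\begin{proof}
Since $\E e^{\|X\|^2/4}=2^{d/2}$, the first claim fails with probability at most $M2^{d/2}e^{-6D}\le e^{-D}\le\delta/16$.

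Fix a unit vector $u$, let $Z_u=M\sup_\chi|(\Eh-\E)[\chi(X)(u^\top X)^2]|$, and put $t=\rho/64$. Apply (F1). Given the data, bound the supremum by a sum over the at most $(eM/d)^{2d}$ patterns of $\chi$ from (F2). Averaging over the signs and then over the data gives
\[
\E e^{tZ_u}\le2(eM/d)^{2d}\bigl(\E\cosh(2t(u^\top X)^2)\bigr)^M.
\]
The inner expectation equals $\frac12[(1-4t)^{-1/2}+(1+4t)^{-1/2}]\le(1-16t^2)^{-1/2}\le e^{16t^2}$. By Markov's inequality, $\PP(Z_u>M\rho/2)\le2(eM/d)^{2d}e^{-M\rho^2/256}$. By (F3), the bound \eqref{eq:cov} therefore fails with probability at most
\[
2\exp\bigl(2d\log(3eM/d)-M\rho^2/256\bigr).
\]
Now $M/d\ge C_ML/\rho^2$, the function $\log(3ex)/x$ decreases for $x\ge1$, and $\log(L/\rho^2)\le5L$. Hence
\[
2d\log(3eM/d)\le2M\rho^2\,\frac{\log(3eC_M)+5}{C_M}\le\frac{M\rho^2}{512}
\]
for large $C_M$. The failure probability is then at most $2e^{-M\rho^2/512}\le\delta/8$.
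\end{proof}

\section{SGD stays near the reference path}\label{app:track}

Fix a dataset with the properties in Lemma~\ref{lem:data}, and let $\E_n$ denote expectation given $I_0,\dots,I_{n-1}$. Define
\[
\Delta_{j,n}=z_{j,n}-z^\circ_{j,n},\qquad\bar\Delta_{s,n}=\sum_{j\in S_s}\lambda_j\Delta_{j,n},\qquad\nu=\inf\{n:\max_j\|\Delta_{j,n}\|>r\}.
\]
Then $\Delta_{j,0}=0$ and $\nu$ is a stopping time. For $n<\nu$, Lemma~\ref{lem:path} and $g_{+,n}\asymp g_{-,n}$ give, for every $j$ and \emph{both} signs $s$,
\begin{equation}\label{eq:tube}
A_{j,n}\ge\tfrac12,\qquad\|W_{j,n}\|\ge\tfrac13,\qquad\|z_{j,n}\|\le C,\qquad g_{s,n}\|z_{j,n}-z_\star\|\le Cr.
\end{equation}

\subsection{The mean force and the sampling noise}

Let $J:\R^{1+d}\to\R^d$ be the linear map $J(A,W)=A\theta_\star+W$. It is the derivative of $(A,W)\mapsto AW$ at $z_\star$. It satisfies $\|J\|^2=2$ and $B(v)z_\star=J^\top v$ for all $v$.

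\begin{lemma}[Mean force]\label{lem:force}
For $n<\nu$ and $j\in S_s$,
\[
\E_nv_{j,n}=\kappa_{s,n}\theta_\star-\tfrac12g_{s,n}^2J\bar\Delta_{s,n}+O(\rho).
\]
\end{lemma}
\begin{proof}
We omit the index $n$. By \eqref{eq:R}, \eqref{eq:cov} and \eqref{eq:tube},
\begin{equation}\label{eq:pop}
\E_nv_j=\E[\chi_jXX^\top]\theta_\star-\sum_{i=1}^m\lambda_ig_{s_i}^2A_i\,\E[\chi_i\chi_jXX^\top]W_i+O(\rho).
\end{equation}
The symmetry $X\mapsto-X$ gives $\E[\chi_iXX^\top]=\frac12I$ for every $i$.

Consider the wedge $\Omega=\{x:(W_i^\top x)(W_j^\top x)\le0\}$. Outside $\Omega$ we have $\chi_i\chi_j=\1\{s_i=s_j\}\chi_i$. Inside $\Omega$ we have $|W_i^\top x|\le|(W_i-W_j)^\top x|$. Moreover $\gamma_d(\Omega)=\angle(W_i,W_j)/\pi\le C\|W_i-W_j\|$, because $\|W_i\|\ge\frac13$. H\"older's inequality with exponents $2,4,4$ yields
\begin{align*}
\bigl\|\E[\chi_i\chi_jXX^\top]W_i-\tfrac12\1\{s_i=s_j\}W_i\bigr\|
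&\le\sup_{\|u\|=1}\E\bigl[\1_\Omega\,|u^\top X|\,|(W_i-W_j)^\top X|\bigr]\\
&\le C\|W_i-W_j\|^{3/2}.
\end{align*}
Since $g_{s_i}\le1$, the last bound in \eqref{eq:tube} gives $g_{s_i}^2\|W_i-W_j\|^{3/2}\le Cr^{3/2}=O(\rho)$. So \eqref{eq:pop} reduces to the force in a linear network,
\[
\E_nv_j=\frac12\Bigl(\theta_\star-g_s^2\sum_{i\in S_s}\lambda_iA_iW_i\Bigr)+O(\rho).
\]
Finally, expand
\[
A_iW_i=\theta_\star+J\Delta_i+J(z_i^\circ-z_\star)+(A_i-1)(W_i-\theta_\star).
\]
After multiplication by $g_s^2$, the third term is $O(\eps^2)$ by Lemma~\ref{lem:path}, and the fourth is $O(r^2)$ by \eqref{eq:tube}. Average over $i\in S_s$ and use \eqref{eq:kappa}.
\end{proof}

For $j\in S_s$, define the stopped noise in \eqref{eq:step} and its partial sums by
\[
\xi_{j,n}=\1\{n<\nu\}\,\tau_{s,n}B(v_{j,n}-\E_nv_{j,n})\,z_{j,n},\qquad N_{j,n}=\sum_{k<n}\xi_{j,k}.
\]

\begin{lemma}[Sampling noise]\label{lem:noise}
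With probability at least $1-\delta/2$ over the indices, $\|N_{j,n}\|\le C\rho$ for all $j$ and all $n\le T$.
\end{lemma}
\begin{proof}
Applying \eqref{eq:cov} to the gates of $w$ and of $-w$ gives $\Eh(w^\top X)^2\le2\|w\|^2$ for every $w$. For $n<\nu$, \eqref{eq:R} and \eqref{eq:tube} give $|R_n(x)|\le|\theta_\star^\top x|+C\sum_i\lambda_i|W_{i,n}^\top x|$. Thus $|R_n(x)|\le C\|x\|$ and $\Eh R_n^2\le C$. Since $\|X_i\|^2\le24D$ and $\tau\le\rho^2/(D^2L)$, the martingale differences $\xi_{j,n}$ satisfy
\[
\|\xi_{j,n}\|\le C\tau D\le\frac{C\rho}D,\qquad\sum_{n<T}\E_n\|\xi_{j,n}\|^2\le CT\tau^2D\le\frac{C\rho^2}D.
\]
For a unit vector $u\in\R^{1+d}$ and a large enough constant $C'$, (F4) gives $\PP(\max_{n\le T}u^\top N_{j,n}\ge C'\rho)\le e^{-3D}$. Take a union bound over $j$ and over the first net in (F3). The total is at most $m5^{d+1}e^{-3D}\le5me^{-D}\le\delta/2$.
\end{proof}

\subsection{The tracking estimate}

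\begin{proposition}[Tracking]\label{prop:track}
On the event of Lemma~\ref{lem:noise}, we have $\nu>T$, and $\|\Delta_{j,n}\|\le C\eps$ for all $j$ and all $n\le T$.
\end{proposition}
\begin{proof}
Fix a class and omit the index $s$. A bar denotes the $\lambda$-weighted mean over that class. Let $n<\min\{\nu,T\}$. By \eqref{eq:tube},
\[
g_n^2B(J\bar\Delta_n)z_{j,n}=g_n^2B(J\bar\Delta_n)z_\star+O(r^2)=g_n^2J^\top J\bar\Delta_n+O(\rho).
\]
Inserting Lemma~\ref{lem:force} into \eqref{eq:step} and subtracting the reference path therefore gives
\[
\Delta_{j,n+1}=U_n\Delta_{j,n}-V_n\bar\Delta_n+\xi_{j,n}+O(\tau\rho),\qquad V_n=\tfrac12\tau_ng_n^2J^\top J.
\]
Here $0\preceq V_n\preceq\tau I$. Put $Y_{j,n}=\Delta_{j,n}-N_{j,n}$. By \eqref{eq:U} and Lemma~\ref{lem:noise}, both $(U_n-I)N_{j,n}$ and $V_n\bar N_n$ are $O(\tau\rho)$. Hence
\[
Y_{j,n+1}=U_nY_{j,n}-V_n\bar Y_n+O(\tau\rho).
\]
Average this over the class, and then subtract the average:
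\begin{align*}
\bar Y_{n+1}&=(U_n-V_n)\bar Y_n+O(\tau\rho),\\
Y_{j,n+1}-\bar Y_{n+1}&=U_n(Y_{j,n}-\bar Y_n)+O(\tau\rho).
\end{align*}
The symmetric matrices $U_n$ and $V_n$ both lie between $0$ and $I$, so $\|U_n\|\le1$ and $\|U_n-V_n\|\le1$. Both sequences start at zero, so each has norm at most $CT\tau\rho\le C\eps$ up to and including time $\min\{\nu,T\}$. Adding back $N_{j,n}$, we obtain
\[
\max_j\|\Delta_{j,n}\|\le C\eps\qquad\text{for all }n\le\min\{\nu,T\}.
\]
For small $\eps$ this is less than $r=\eps^{3/4}$. By the definition of $\nu$, it follows that $\nu>T$.
\end{proof}

\subsection{Reading off the conclusions}\label{app:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:mass}]
The events of Lemmas~\ref{lem:data} and~\ref{lem:noise} hold together with probability at least $1-\delta$. Work on them, and let $n\le T$. Since $\nu>T$, part (a) follows from \eqref{eq:tube}.

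If $n\tau\ge2L$, then $\eps^2/g_{s,n}\le C\eps$ by \eqref{eq:g}. Lemma~\ref{lem:path} and Proposition~\ref{prop:track} give
\begin{equation}\label{eq:end}
z_{j,n}=(1,\theta_\star)+O(\eps)\qquad\text{for every }j.
\end{equation}
Because $\angle(w_{j,n},s_j\theta_\star)=\angle(W_{j,n},\theta_\star)$, this proves (b). By \eqref{eq:z} it also gives $p_{j,n}=\beta\sqrt m\,\lambda_jg_{s_j,n}^2(1+O(\eps))$, and hence the first claim of Corollary~\ref{cor:mass}.

If $n\tau\ge5L$, then $g_{s,n}=1-O(\eps)$ by \eqref{eq:g}. The second claim of Corollary~\ref{cor:mass} now follows from \eqref{eq:z} and \eqref{eq:end}. Since $t=\sigma(t)-\sigma(-t)$, we can rewrite \eqref{eq:R} as
\[
R_n(x)=\sum_{j=1}^m\lambda_js_j\Bigl[\sigma(s_j\theta_\star^\top x)-g_{s_j,n}^2A_{j,n}\,\sigma(s_jW_{j,n}^\top x)\Bigr].
\]
Each bracket has $L^2(\gamma_d)$ norm $O(\eps)$, by \eqref{eq:end} and because $\sigma$ is $1$-Lipschitz. Since $\sum_j\lambda_j=2$, this proves (c).
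\end{proof}

\end{document}
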